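\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Adam}{\textsc{Adam}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adam with Deterministic Learning Rates Converges\\ in Nonsmooth Nonconvex Optimization, at a Logarithmic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

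\begin{abstract}
The known convergence rates for \Adam{} on general Lipschitz nonconvex objectives use a fresh random learning rate at every step. Liu (2026) asked whether a deterministic schedule can be used instead. We show that it can, provided that the initial state (the point and the two moment buffers) is perturbed once, and we determine the price.

We construct an explicit schedule, constant up to a factor $1+\tilde O(T^{-1/2})$, under which \Adam{} converges at the rate $O((\log\log T/\log T)^{2/3})$ uniformly over Lipschitz objectives and finite-variance oracles, exact gradients included. We also prove a lower bound of $\Omega((\log T)^{-2/3})$ in dimension two. Under mild conditions on the other parameters, it holds for every deterministic schedule whose values stay within a constant factor of one another. For such schedules, derandomization therefore raises the complexity from $\mathrm{poly}(1/\varepsilon)$ to $\exp(\tilde\Theta(\varepsilon^{-3/2}))$.

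The method also gives a single horizon-free schedule that works on every Lipschitz function bounded below. From almost every initial state, the objective values converge and all cluster points are Clarke critical. This needs no path differentiability, definability or Sard condition, and no step-size sequence gives gradient descent the same property.
\end{abstract}

\section{Introduction}

\Adam{} \citep{KB} is routinely applied to objectives that are neither smooth nor convex. The Online-to-Nonconvex Conversion \citep{CMO,ZC} has made it possible to analyze the method when the objective is only Lipschitz, and \citet{Liu} recently obtained a rate of $T^{-2/13}$ without clipping. These analyses multiply the learning rate by an independent exponential random variable at each step, which implementations do not do. The first open problem in \citet{Liu} is the following.
\begin{center}
\textit{Can \Adam{} converge on all Lipschitz objectives with a deterministic learning-rate schedule?}
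\end{center}

The random multiplier is what ties sampled gradients to changes in the objective. Without it, a Lipschitz function can show a misleading gradient at exactly the points that the method visits. This is the mechanism behind the lower bounds for deterministic algorithms \citep{JKLSZ,Kor}. Training, however, does begin with a random initialization. We ask whether this one draw can replace all the later ones.

Our starting point is that a step of \Adam{} with $\beta_1=\beta_2=\beta$ contracts volume in the space of states $(x,m,v)$ by exactly $\beta^{2d}$, however irregular the gradient is. When $\beta$ is close to one, a random initial state therefore stays spread out. It can then carry little information about the learning rates to come, and a fixed pseudorandom schedule behaves like a random one.

\subsection{Our Contributions}

\begin{itemize}
\item We give an explicit, nearly constant schedule under which \Adam{}, started from a slightly perturbed state, converges at the rate $(\log\log T/\log T)^{2/3}$ (Theorem~\ref{thm:upper}). To our knowledge, this is the first guarantee for \Adam{} on all Lipschitz objectives with deterministic learning rates.
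\item We show that the exponent $2/3$ is optimal among schedules of bounded ratio (Theorem~\ref{thm:lower}). If $(1-\beta)T$ and the sum of the learning rates both exceed $C\log T$, then \Adam{} fails outright. In particular, the guarantee of \citet{Liu} becomes false when its random scaling is deleted, even with a random starting point.
\item We give one horizon-free schedule for which, on every Lipschitz function bounded below and from almost every initial state, all cluster points are Clarke critical (Theorem~\ref{thm:ae}). Gradient descent admits no such schedule (Proposition~\ref{prop:gd}).
\item For each fixed objective, an exactly constant learning rate also suffices, although we obtain no uniform rate for it (Theorem~\ref{thm:const}).
\end{itemize}

\subsection{Related Work}

\paragraph{\Adam{} with random scaling.}
The exponential multiplier is due to \citet{ZC}. With it, \citet{AC} obtained the optimal rate for a clipped version of \Adam{}. Later work treats a damped variant \citep{XZZZ} and the unclipped update under heavy tails \citep{Liu,Pang}.

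\paragraph{Deterministic nonsmooth nonconvex optimization.}
Randomized methods find Goldstein stationary points at dimension-free rates \citep{ZLJSJ}. Deterministic methods cannot \citep{JKLSZ}, and in fact need exponentially many queries in the dimension \citep{Kor,DY}. Those lower bounds do not apply to a method with a random start. Ours does, and it holds in the plane. We borrow from them the device of planting a fixed gradient at the visited points.

\paragraph{Asymptotic convergence.}
The theory of subgradient methods \citep{DDKL,BP}, of the heavy ball \citep{Le} and of \Adam{} \citep{XHLT} assumes a chain rule along curves, known as path differentiability. To cover all cluster points it also assumes a Sard condition. Random initialization appears there as a way to avoid the spurious outputs of automatic differentiation \citep{BHS,Le,XHLT}, with the chain rule still assumed. Without the chain rule, the subgradient method can miss every critical point \citep{DD}. Here an approximate chain rule is proved (Proposition~\ref{prop:chain}).

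\paragraph{Tools from other areas.}
It is known that momentum methods are reversible and contract volume at a fixed rate \citep{MDA,FSRV}. Density bounds replace regularity in the theory of flows of \citet{DL}. Our schedule uses the generator of \citet{INW}, whose analysis in operator norm goes back to \citet{RV} and \citet{HPV}. Running through all seeds in succession is modeled on the fact that finite automata cannot predict normal sequences \citep{SS}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $x[i]$ for a coordinate, $|A|$ for Lebesgue measure, and $\wedge,\vee$ for minimum and maximum. Operations on vectors are coordinatewise. Projection onto an interval $I$ is $\clip_I$. In the upper bounds, $c,C>0$ and the meaning of ``large'' depend only on the quantities $d,G,\Delta,\epsilon,\lambda$ introduced below, unless we say otherwise.

\paragraph{Objective and assumptions.}
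We minimize $F:\R^d\to\R$, with the origin as nominal starting point.

\begin{assumption}\label{as:F}
$F$ is $G$-Lipschitz and $F(0)-\inf F\le\Delta<\infty$.
\end{assumption}

\begin{assumption}\label{as:g}
The oracle $g(x;Z)$ is jointly measurable. For Lebesgue-almost every $x$, it satisfies $\E g(x;Z)=\nabla F(x)$ and $\E\|g(x;Z)\|^2\le G^2$.
\end{assumption}

By Rademacher's theorem $F$ is differentiable almost everywhere, and we set $\nabla F=0$ at the remaining points. The oracle may be noiseless, and it may be arbitrary on a null set. By enlarging $G$ we assume $G^2\ge d$.

\paragraph{Metric.}
As in \citet{AC} and \citet{Liu}, for $\lambda>0$ we use
\[
\|\nabla F(x)\|_1^{[\lambda]}=\inf\big\{\|\E\nabla F(y)\|_1+\lambda\E\|y-x\|^2\big\}.
\]
The infimum is over random vectors $y$ with mean $x$ that take values in the differentiability points of $F$. This quantity is at most $\sqrt d\,G$. We write $\partial F$ for the Clarke subdifferential and $\partial_\delta F(x)=\mathrm{conv}\bigcup_{\|y-x\|\le\delta}\partial F(y)$ for the Goldstein subdifferential.

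\paragraph{Output.}
We keep the output rule of \citet{AMC} and \citet{Liu}. Let
\[
\bar x_t=\frac{1-\beta}{1-\beta^t}\sum_{j=1}^t\beta^{t-j}x_j,\qquad
\Pr[\tau=t]=\frac{1-\beta^t}{T}\quad(1\le t<T),\qquad
\Pr[\tau=T]=\frac{1-\beta^T}{(1-\beta)T},
\]
with $\tau$ independent of the run. The error after $T$ steps is $\Err_T=\E\|\nabla F(\bar x_\tau)\|_1^{[\lambda]}$.

\section{\Adam{} and Its Convergence under Deterministic Schedules}

Fix $\epsilon>0$, take $\beta_1=\beta_2=\beta$, and write $b=1-\beta$ throughout. From a state $s_0=(x_0,m_0,v_0)$, \Adam{} iterates
\begin{equation}\label{eq:adam}
\begin{aligned}
u_{t-1}&=\frac{m_{t-1}}{\epsilon+\sqrt{v_{t-1}}},& x_t&=x_{t-1}-\gamma_tu_{t-1},\qquad g_t=g(x_t;Z_t),\\
m_t&=\beta m_{t-1}+bg_t,& v_t&=\beta v_{t-1}+bg_t^2,
\end{aligned}
\end{equation}
where the $Z_t$ are i.i.d.\ and independent of $s_0$. The state space and the neighborhoods of the default state $(0,0,0)$ are
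\[
\cS=\{(x,m,v)\in\R^{3d}:m^2\le v\},\qquad
\cB_r=\{(x,m,v)\in\cS:\|x\|_\infty\le r,\ \|v\|_\infty\le r^2\}.
\]

\begin{rem}
Bias correction compensates for empty initial buffers. Ours are not empty, and \eqref{eq:adam} omits it. In the implementation described in Section~2 of \citet{KB}, the correction is a deterministic factor in the learning rate, which a schedule can absorb.
\end{rem}

For an integer $q\ge2$, put
\begin{equation}\label{eq:sizes}
N=2^q,\qquad \ell=\lceil6\log_2q\rceil,\qquad L=2^\ell,\qquad n=n(q)=LN^{2\ell+1}.
\end{equation}
Section~\ref{sec:inw} defines an explicit sequence $w^{(q)}_1,\dots,w^{(q)}_n\in[0,1)$ that depends on $q$ alone. We extend it periodically.

\subsection{Convergence Rate with a Known Horizon}

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{as:F} and~\ref{as:g} hold and that $T$ is large. Set
\[
q=\Big\lfloor\frac{\log_2T}{30\log_2\log_2T}\Big\rfloor,\quad K=\frac q{20d},\quad
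\beta=1-\frac KT,\quad \gamma=\frac{K^{4/3}}T,\quad
\gamma_t=\gamma\big(1+\sqrt{1-\beta}\,w^{(q)}_t\big),
\]
and draw $s_0$ uniformly from $\cB_r$ with $r=(\gamma T)^{-1/2}$. Then
\[
\Err_T\le C\Big(\frac{\log\log T}{\log T}\Big)^{2/3}.
\]
\end{thm}
\begin{proof}See Section~\ref{sec:analysis}.\end{proof}

The parameters depend only on $T$ and $d$. Both the initial perturbation and the relative variation of the learning rate vanish as $T\to\infty$. The rate is very slow, and the next result shows that this is a property of the algorithm.

\begin{thm}\label{thm:lower}
Let $d=2$, $\epsilon=\lambda=1$ and $\Lambda\ge1$. There are $c,C>0$, depending only on $\Lambda$, with the following property. Take any $T\ge C$, any $\beta\in[0,1-C/T]$, any $\gamma\in(0,1]$, any deterministic schedule $\gamma_t\in[\gamma,\Lambda\gamma]$, and any law of $s_0$ on $\cB_r$, where $r=1\wedge(\gamma T)^{-1/2}$. Then there are an objective and a noiseless oracle satisfying Assumptions~\ref{as:F} and~\ref{as:g} with $G,\Delta\le C$ for which
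\[
\Err_T\ge c(\log T)^{-2/3}.
\]
If $(1-\beta)T\wedge\gamma T\ge C\log T$, they can be chosen so that $\Err_T\ge c$.
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The parameters of Theorem~\ref{thm:upper} belong to this class with $\Lambda=2$. The best rate in the class is thus $(\log T)^{-2/3}$, up to a factor $(\log\log T)^{2/3}$. The class includes constant schedules, and also cosine, linear and step decay to a fixed fraction of the peak.

\begin{rem}\label{rem:bias}
The last assertion of Theorem~\ref{thm:lower} also holds for bias-corrected \Adam{} with $m_0=v_0=0$ and any law of $x_0$ on $[-1,1]^2$; see the end of Appendix~\ref{app:short}. The choice $1-\beta\asymp T^{-8/13}$, $\gamma\asymp T^{-9/13}$ of \citet[Corollary~3]{Liu} satisfies its hypothesis. So deleting the random scaling there turns the rate $T^{-2/13}$ into a constant error.
\end{rem}

An exactly constant learning rate is enough if the horizon may depend on the objective.

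\begin{thm}\label{thm:const}
Suppose that Assumptions~\ref{as:F} and~\ref{as:g} hold, and fix $K\ge1$. Take $\beta=1-K/T$ and $\gamma_t=K^{4/3}/T$ for all $t$, and draw $s_0$ uniformly from $\cB_{K^{-2/3}}$. Then $\limsup_{T\to\infty}\Err_T\le CK^{-2/3}$.
\end{thm}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

\subsection{Convergence without a Horizon}

Run epochs $k=2,3,\dots$ one after another, without resetting the state. Epoch $k$ has $n_k=n(k^2)$ steps and uses $\beta=1-1/n_k$. Its $t$-th learning rate is $(1+w_t^{(k^2)}/\sqrt{n_k})/n_k$. This schedule depends on nothing about the problem, including its dimension.

\begin{thm}\label{thm:ae}
Suppose that Assumptions~\ref{as:F} and~\ref{as:g} hold and that $\E\|g(x;Z)\|^4\le G^4$ for almost every $x$. For Lebesgue-almost every $s_0\in\cS$, the following hold almost surely under the schedule above:
\begin{itemize}
\item $F(x_t)$ converges and $m_t\to0$;
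\item $\dist(0,\partial_\delta F(x_t))\to0$ for every $\delta>0$;
\item every cluster point $x_*$ of $(x_t)$ satisfies $0\in\partial F(x_*)$.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

\begin{rem}
For a locally Lipschitz $F$ and locally bounded fourth moments, the conclusions hold on the event that the iterates are bounded. To see this, apply the theorem to $F$ composed with the projection onto the ball of radius $R\in\N$, using exact gradients outside the ball.
\end{rem}

With exact gradients, Theorem~\ref{thm:ae} is a statement about a deterministic dynamical system. Its analogue for gradient descent is false for every schedule.

\begin{prop}\label{prop:gd}
For every positive sequence $(\gamma_t)$ and every $R>0$, there is a bounded Lipschitz $F:\R^2\to\R$ with the following property. From every $x_0$ with $\|x_0\|<R$, the iteration $x_t=x_{t-1}-\gamma_t\nabla F(x_{t-1})$ visits only differentiability points, and $\dist(0,\partial_{1/2}F(x_t))\ge1/\sqrt2$ for all $t\ge1$.
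\end{prop}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

\section{Understanding \Adam{} via Permutation Branching Programs}

A permutation branching program reads one symbol at a time and applies the corresponding permutation to its states. Up to a fixed contraction of volume, \Adam{} behaves in this way, with the learning rates as symbols. We first record this fact and then recall a generator that fools such programs.

\subsection{\Adam{} Contracts Volume at a Fixed Rate}

\begin{lem}\label{lem:volume}
Let $\beta\in(0,1)$, and let $\Phi$ be the map $s_{t-1}\mapsto s_t$ for fixed values of $\gamma_t$ and $Z_t$.
\begin{enumerate}
\item[(a)] $\Phi(\cS)\subseteq\cS$, and $\|u\|_\infty\le1$ on $\cS$.
\item[(b)] $\int_\cS f\circ\Phi\le\beta^{-2d}\int_\cS f$ for every Borel $f\ge0$. Hence, if $s_0$ has density at most $M$, then $s_t$ has density at most $\beta^{-2dt}M$.
\item[(c)] If $s_0$ has a density and $\E\|v_0\|_1\le G^2$, then $\E\|v_t\|_1\le G^2$ and $\E\|u_t-u_{t-1}\|\le Cb$ for all $t\ge1$.
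\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $(\beta m+bg)^2\le\beta m^2+bg^2$. It corresponds to the case $\beta_1=\beta_2$ of \citet[Lemma~6]{Liu}.

For (b), note that $\Phi$ first translates $x$ by a function of $(m,v)$. It then multiplies $(m,v)$ by $\beta$ and translates it by a function of the new $x$. Fubini's theorem gives the inequality, and averaging over $Z_t$ gives the density bound.

By (b), each $x_t$ almost surely avoids the null set in Assumption~\ref{as:g}. The bound on $v_t$ follows by induction. In each coordinate we have $|m_{t-1}|\,|\sqrt{v_t}-\sqrt{v_{t-1}}|\le|v_t-v_{t-1}|$, because $|m_{t-1}|\le\sqrt{v_{t-1}}$. Therefore
\[
|u_t-u_{t-1}|\le\frac{b(|g_t|+|m_{t-1}|)}\epsilon+\frac{b(g_t^2+v_{t-1})}{\epsilon^2},
\]
which proves (c).
\end{proof}

\subsection{The Impagliazzo--Nisan--Wigderson Generator}\label{sec:inw}

Let $W=\{0,1/N,\dots,(N-1)/N\}$. Identify the field $\F_N$ with $\F_2^q$, and let $\mathrm{Tr}:\F_N\to\F_2$ be the trace. With $a_i=(2i+1)q$, we define maps $\Gamma_i:\F_2^{a_i}\to W^{2^i}$. The map $\Gamma_0$ reads its input as a binary fraction. For $\zeta\in\F_2^{a_i}$ and $y,z\in\F_N$, let
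\[
\Gamma_{i+1}(\zeta,y,z)=\big(\Gamma_i(\zeta),\ \Gamma_i(\zeta+e_i(y,z))\big),\qquad
e_i(y,z)=\big(\mathrm{Tr}(y^jz)\big)_{0\le j<a_i}.
\]
This is the generator of \citet{INW}, built from the small-bias sets of \citet{AGHP}. \emph{The sequence $w^{(q)}$ is the concatenation of the words $\Gamma_\ell(\zeta)$ over all $N^{2\ell+1}$ seeds $\zeta$, in lexicographic order.}

The next lemma is a Hilbert-space form of the analysis in \citet{RV} and \citet{HPV}.

\begin{lem}\label{lem:inw}
Let $(U_w)_{w\in W}$ be operators of norm at most one on a real Hilbert space, and let $\bar U$ be their average. For a word $\mathbf w=(w_1,\dots,w_k)$, put $U_{\mathbf w}=U_{w_1}\cdots U_{w_k}$. Then, for a uniform seed $\zeta$,
\[
\big\|\E_\zeta U_{\Gamma_\ell(\zeta)}-\bar U^L\big\|\le La_\ell/N.
\]
\end{lem}
\begin{proof}
A nontrivial character $\chi$ of $\F_2^{a_i}$ satisfies $\chi(e_i(y,z))=(-1)^{\mathrm{Tr}(p(y)z)}$ for a nonzero polynomial $p$ of degree less than $a_i$. Hence $\E_{y,z}\chi(e_i)=\Pr[p(y)=0]\le a_i/N$.

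Let $A_i=\E_\zeta U_{\Gamma_i(\zeta)}$. For unit vectors $f_0,f_1$, put $\varphi_0(\zeta)=U_{\Gamma_i(\zeta)}^*f_0$ and $\varphi_1(\zeta)=U_{\Gamma_i(\zeta)}f_1$. Expanding in characters gives
\[
\ip{f_0}{A_{i+1}f_1}=\E\ip{\varphi_0(\zeta)}{\varphi_1(\zeta+e_i)}
=\sum_\chi\E[\chi(e_i)]\,\ip{\hat\varphi_0(\chi)}{\hat\varphi_1(\chi)}.
\]
The trivial character contributes $\ip{f_0}{A_i^2f_1}$. By Cauchy--Schwarz and Parseval, the others contribute at most $a_i/N$ in absolute value. Thus $\|A_{i+1}-\bar U^{2^{i+1}}\|\le2\|A_i-\bar U^{2^i}\|+a_i/N$. Since $A_0=\bar U$, the claim follows.
\end{proof}

\section{Theoretical Analysis}\label{sec:analysis}

The central quantity is the defect in the chain rule along the run,
\[
\cE_T=F(x_T)-F(x_0)+\gamma\sum_{t=1}^T\ip{\nabla F(x_t)}{u_{t-1}}.
\]
Exponential random scaling makes its expectation zero. We show that it is small under our deterministic schedule, and then that a small defect implies convergence.

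\subsection{A Quadrature Lemma}

A Riemann sum for the directional derivative of a Lipschitz function can be wrong on a given segment. On average over the base point and the direction, however, it is accurate at every mesh size.

\begin{lem}\label{lem:quad}
Let $0=\sigma_0<\dots<\sigma_N$ have gaps in $[1,2]$, and let $0<\theta\le1/N$. Define
\[
E(x,u)=\frac1N\sum_{j=1}^N(\sigma_j-\sigma_{j-1})\ip{\nabla F(x-\theta\sigma_{j-1}u)}{u}-\frac{F(x)-F(x-\theta\sigma_Nu)}{\theta N}.
\]
Then $\int_{[-1,1]^d}\int_{[-R,R]^d}|E(x,u)|\,dx\,du\le CR^dN^{-1/3}$ for every $R\ge1$.
\end{lem}
\begin{proof}
For $f\in L^2(\R^d)$, let
\[
Qf(x,u)=\frac1N\sum_{j=1}^N\int_{\sigma_{j-1}}^{\sigma_j}\big[f(x-\theta\sigma_{j-1}u)-f(x-\theta\sigma u)\big]\,d\sigma .
\]
For almost every $(x,u)$, the function $F$ is differentiable at almost every point of the segment. The fundamental theorem of calculus then gives $E=\sum_iu[i]\,Qf_i$ almost everywhere on the domain of integration, where $f_i=\partial_iF\cdot1_{[-R-2,R+2]^d}$. By Cauchy--Schwarz, it suffices to prove
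\begin{equation}\label{eq:L2}
\E_u\|Qf(\cdot,u)\|_{L^2}^2\le CN^{-2/3}\|f\|_{L^2}^2\qquad\text{for $u$ uniform on $[-1,1]^d$.}
\end{equation}

For fixed $u$, the operator $Q$ has the Fourier multiplier $\mathfrak m(\theta\ip\xi u)$, where
\[
\mathfrak m(\omega)=\frac1N\sum_{j=1}^N(\sigma_j-\sigma_{j-1})e^{-\mathrm i\sigma_{j-1}\omega}-\frac1N\int_0^{\sigma_N}e^{-\mathrm i\sigma\omega}\,d\sigma .
\]
Comparing the two terms gap by gap gives $|\mathfrak m(\omega)|\le2|\omega|$.

We also have $\int_I|\mathfrak m|^2\le C/N$ on every interval $I$ of length one. For the integral term this is Plancherel's identity. For the sum it is the classical bound for separated frequencies. Majorize $1_I$ by $2e^{-(\omega-\omega_0)^2}$, where $\omega_0$ is the center of $I$, and expand the square. The result is at most $CN^{-2}\sum_{j,k}e^{-(j-k)^2/4}\le C/N$.

Let $A=\theta\|\xi\|_\infty>0$, and condition on all coordinates of $u$ except one at which $|\xi[i]|$ is largest. Then $\theta\ip\xi u$ is uniform on an interval of length $2A$. The two bounds on $\mathfrak m$ yield
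\[
\E_u|\mathfrak m(\theta\ip\xi u)|^2\le C\min\Big\{A^2,\ \frac{1+1/A}N\Big\}\le CN^{-2/3}.
\]
Plancherel's identity gives \eqref{eq:L2}.
\end{proof}

\subsection{Two Core Results}

\begin{prop}[Chain rule along a deterministic schedule]\label{prop:chain}
Let $q$ be large, let $0<b,\gamma\le1/n$, and let $\gamma_t=\gamma(1+\sqrt b\,w_t^{(q)})$. Suppose that $s_0\in\cS$ has density at most $N^{1/4}$, that $\|x_0\|_\infty\le q^2$, and that $\E\|v_0\|_1\le G^2$. Then
\[
\E|\cE_n|\le C\gamma n/q^2 .
\]
\end{prop}
\begin{proof}
Write $\kappa=\sqrt b$ and $w_t=w_t^{(q)}$. By \eqref{eq:sizes}, $N$ divides $n$, $\kappa\le N^{-6}$, and $q^6\le L\le2q^6$. Let
\[
\cQ=\{s\in\cS:\|x\|_\infty\le2q^2,\ \|v\|_\infty\le q^2\},\qquad\text{so that }|\cQ|\le q^C.
\]
Since $\beta^n\ge1/4$, Lemma~\ref{lem:volume} and Markov's inequality show that, for $t\le n$,
\begin{equation}\label{eq:dens}
s_t\text{ has density at most }16^dN^{1/4},\qquad \Pr[s_t\notin\cQ]\le G^2/q^2 .
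\end{equation}
For a state $s$ with point $x$ and direction $u$, define
\begin{gather*}
D(s,w)=\ip{\nabla F(x-\gamma(1+\kappa w)u)}{u},\qquad \bar D(s)=\frac1N\sum_{w\in W}D(s,w),\\
\tilde D(x,u)=\frac{F(x-\gamma u)-F(x-\gamma(1+\kappa)u)}{\gamma\kappa}.
\end{gather*}
All three are bounded by $\sqrt d\,G$ in absolute value, and $D(s_{t-1},w_t)=\ip{\nabla F(x_t)}{u_{t-1}}$. We pass from $D$ to $\bar D$, then to $\tilde D$, and finally to increments of $F$.

\emph{Step 1: from $D$ to $\bar D$.}
Put $\phi=D-\bar D$ and $B=2\sqrt d\,G$. Let $\Phi_{w,Z}$ be the step with learning rate $\gamma(1+\kappa w)$. We attach a real counter $k$ to the state, and define operators on $L^2(\cS\times\R)$ by
\[
U_wf(s,k)=\beta^d\,\E_Zf\big(\Phi_{w,Z}(s),\ k+\phi(s,w)\big).
\]
Translating the counter preserves Lebesgue measure. So Jensen's inequality and Lemma~\ref{lem:volume}(b) give $\|U_w\|\le1$. For $\mathbf w\in W^L$, the quantity $\beta^{-dL}U_{\mathbf w}f(s,k)$ is the expectation of $f$ after $L$ steps driven by $\mathbf w$ from $(s,k)$.

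Consider such a run from $s$. Let $\pi(s,\mathbf w)$ be the probability that it ends in $\cQ$ and that its sum of $\phi$ exceeds $L/q^2$ in absolute value. Let $f_0$ and $f_1$ be the indicators of $\cQ\times[0,1]$ and of $\cQ\times\{L/q^2-1<|k|\le BL+1\}$. Then
\[
\int_\cQ\pi(s,\mathbf w)\,ds\le\beta^{-dL}\ip{f_0}{U_{\mathbf w}f_1}.
\]
If the symbols are independent and uniform, the sum of $\phi$ is a martingale with increments at most $B$. Azuma's inequality gives
\[
\beta^{-dL}\ip{f_0}{\bar U^Lf_1}\le2|\cQ|\exp\Big(-\frac{(L/q^2-2)^2}{2B^2L}\Big)\le2|\cQ|e^{-cq^2}.
\]
Moreover $\beta^{-dL}\|f_0\|_{L^2}\|f_1\|_{L^2}La_\ell\le q^C$. Lemma~\ref{lem:inw} therefore yields
\begin{equation}\label{eq:bad}
\E_\zeta\int_\cQ\pi(s,\Gamma_\ell(\zeta))\,ds\le q^C/N .
\end{equation}

The actual run consists of $n/L$ blocks, one for each seed. The law of the state at the start of a block depends on the block, but it always satisfies \eqref{eq:dens}. That state is also independent of the noise in the block. Hence the block with seed $\zeta$ has $|\sum\phi|>L/q^2$ with probability at most
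\[
2G^2/q^2+16^dN^{1/4}\int_\cQ\pi(s,\Gamma_\ell(\zeta))\,ds .
\]
By \eqref{eq:bad}, the average of these probabilities is at most $C/q^2$. Every block sum is at most $BL$ in absolute value, so
\begin{equation}\label{eq:s1}
\E\Big|\sum_{t=1}^n\big(D(s_{t-1},w_t)-\bar D(s_{t-1})\big)\Big|\le Cn/q^2 .
\end{equation}

\emph{Step 2: from $\bar D$ to $\tilde D$.}
For fixed $v$, the map $u\mapsto m=(\epsilon+\sqrt v)u$ is linear. Integrating out $v$ in \eqref{eq:dens} shows that the law of $(x_t,u_t)$, restricted to the event $\{s_t\in\cQ\}$, has density at most $q^CN^{1/4}$. The same holds for $(x_t-\eta u_t,u_t)$ with any fixed $\eta\in[0,1]$. Every function $E$ from Lemma~\ref{lem:quad} is bounded by $C$ when $\|u\|_\infty\le1$. Hence
\begin{equation}\label{eq:EE}
\E|E(x_t-\eta u_t,u_t)|\le q^CN^{1/4-1/3}+C/q^2\le C/q^2 .
\end{equation}
With $\sigma_j=j$ and $\theta=\gamma\kappa/N$, we have $E(x-\gamma u,u)=\bar D(s)-\tilde D(x,u)$. Thus
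\begin{equation}\label{eq:s2}
\E|\bar D(s_t)-\tilde D(x_t,u_t)|\le C/q^2 .
\end{equation}

\emph{Step 3: from $\tilde D$ to increments of $F$.}
Fix a multiple $t<n$ of $N$, and write $(x,u)=(x_t,u_t)$. Let $\sigma_j=\sum_{i=1}^j(1+\kappa w_{t+i})$, and let $x'_j=x-\gamma\sigma_ju$ be the straight continuation of the run. By Lemma~\ref{lem:volume}(c), for $j\le N$,
\[
\E\|u_{t+j}-u\|\le CbN,\qquad \E\|x_{t+j}-x'_j\|\le C\gamma bN^2 .
\]
The function $\tilde D$ involves only values of $F$, so the Lipschitz property gives
\[
\E|\tilde D(x_{t+j},u_{t+j})-\tilde D(x'_j,u)|\le CbN^2/\kappa=C\kappa N^2\le C/N .
\]
For $w\in[0,1]$, put $x^w=x-\gamma(1+\kappa w)u$. Since $(x,u)$ has a density, almost surely
$\tilde D(x'_j,u)=\int_0^1\ip{\nabla F(x^w-\gamma\sigma_ju)}u\,dw$.
The gaps of $(\sigma_j)$ lie in $[1,1+\kappa]$. Taking $E$ with these nodes and $\theta=\gamma$, we get
\[
\frac1N\sum_{j=0}^{N-1}\tilde D(x'_j,u)=\int_0^1\Big[E(x^w,u)+\frac{F(x^w)-F(x^w-\gamma\sigma_Nu)}{\gamma N}\Big]dw+O(\kappa).
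\]
The quotient differs from $(F(x_t)-F(x_{t+N}))/(\gamma N)$ by at most $C/N+G\|x_{t+N}-x'_N\|/(\gamma N)$. Together with \eqref{eq:EE}, this gives
\begin{equation}\label{eq:s3}
\E\Big|F(x_{t+N})-F(x_t)+\gamma\sum_{j=0}^{N-1}\tilde D(x_{t+j},u_{t+j})\Big|\le C\gamma N/q^2 .
\end{equation}
Sum \eqref{eq:s3} over the $n/N$ values of $t$, and combine the result with \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

The second result uses a discrete version of the energy from the continuous-time analysis of \Adam{} \citep{BB}. Let $\xi_t=g_t-\nabla F(x_t)$, and put
\[
h=\frac\gamma b,\qquad \Psi_t=\sum_{i=1}^d\frac{m_t[i]^2}{2(\epsilon+\sqrt{v_t[i]})},\qquad H_t=F(x_t)+h\Psi_t .
\]
Note that $\|u_t\|^2\le2\Psi_t/\epsilon$. Since $\epsilon+\sqrt{v_t}\ge\beta(\epsilon+\sqrt{v_{t-1}})$, expanding $m_t^2$ gives, for $\beta\ge1/2$,
\[
\Psi_t\le\beta\Psi_{t-1}+b\ip{g_t}{u_{t-1}}+b^2\|g_t\|^2/\epsilon .
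\]
Multiplying by $h$ and summing, we obtain
\begin{equation}\label{eq:energy}
H_T-H_0+\gamma\sum_{t=0}^{T-1}\Psi_t\le\cE_T+\gamma\sum_{t=1}^T\ip{\xi_t}{u_{t-1}}+\frac{\gamma b}\epsilon\sum_{t=1}^T\|g_t\|^2 .
\end{equation}

\begin{prop}\label{prop:convert}
Let $K\ge1$, $T\ge2K^{7/3}$, $b=K/T$ and $\gamma=K^{4/3}/T$. Let $\gamma_t\in[0,2\gamma]$ be deterministic, and let $s_0$ be uniform on $\cB_{K^{-2/3}}$. If $\E|\cE_T|\le1$, then $\Err_T\le CK^{-2/3}$.
\end{prop}
\begin{proof}
We have $h=K^{1/3}$, $H_0-\inf F\le C$ and $\gamma bT\le1$. Taking expectations in \eqref{eq:energy} gives
\[
\bar\Psi:=\frac1T\sum_{t=0}^{T-1}\E\Psi_t\le\frac C{\gamma T}=CK^{-4/3}.
\]
The event $\tau=T$ has probability at most $1/K$, so it contributes at most $C/K$ to $\Err_T$. For $t<T$, we test the metric with the random point $y_t$ that equals $x_j$ with probability $b\beta^{t-j}/(1-\beta^t)$. Its mean is $\bar x_t$, and almost surely every $x_j$ is a differentiability point.

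For the gradient term, we use the identity
\[
(1-\beta^t)\,\E_{y_t}\nabla F(y_t)=m_t-\beta^tm_0-b\sum_{j=1}^t\beta^{t-j}\xi_j .
\]
Cauchy--Schwarz and $\E\|v_t\|_1\le G^2$ give $\E\|m_t\|_1\le C\sqrt{\E\Psi_t}$. The noise sum has expected norm at most $C\sqrt b$. So the gradient term contributes at most $C(\sqrt{\bar\Psi}+K^{-2/3}+\sqrt b)\le CK^{-2/3}$.

For the variance term, we argue as in \citet{ZC}:
\[
(1-\beta^t)\,\E_{y_t}\|y_t-\bar x_t\|^2\le b\sum_{j=0}^{t-1}\beta^j\|x_t-x_{t-j}\|^2
\le b\sum_{j=0}^{t-1}j\beta^j\sum_{i=t-j+1}^t\|x_i-x_{i-1}\|^2 .
\]
We have $b\sum_jj^2\beta^j\le2/b^2$ and $\|x_i-x_{i-1}\|^2\le8\gamma^2\Psi_{i-1}/\epsilon$. So this term contributes at most $16\lambda h^2\bar\Psi/\epsilon\le CK^{-2/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We have $\log_2n=(12+o(1))q\log_2q\le(0.4+o(1))\log_2T$. Hence $n\le\sqrt T$ and $b,\gamma\le1/n$ for large $T$.

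The set $\cB_r$ has volume $(8r^4/3)^d$, and $\beta^T\ge4^{-K}$. By Lemma~\ref{lem:volume}, every $s_t$ with $t\le T$ has density at most
\[
K^{8d/3}\,4^{2dK}\le2^{q/20}\,2^{q/5}=N^{1/4}.
\]
Also $\|x_t\|_\infty\le1+2K^{4/3}\le q^2$ and $\E\|v_t\|_1\le G^2$. Proposition~\ref{prop:chain} thus applies to each complete period of the schedule. The last, incomplete period contributes at most $C\gamma n$ to the defect. Therefore
\[
\E|\cE_T|\le CK^{4/3}\big(q^{-2}+T^{-1/2}\big)\le1
\]
for large $T$. Proposition~\ref{prop:convert} now gives $\Err_T\le CK^{-2/3}$.
\end{proof}

\section{Conclusion}

One perturbation of the initial state lets \Adam{} converge on all Lipschitz objectives with a deterministic schedule. Among the schedules of Theorem~\ref{thm:lower}, the best rate is $(\log T)^{-2/3}$ up to a power of $\log\log T$. Random scaling is thus unnecessary for convergence, but it gives an exponential speedup in the worst case.

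These results delimit what is possible and are not tuning advice. They assume exact arithmetic, and Theorem~\ref{thm:upper} needs a horizon at least exponential in $d$.

Several cases remain open. Our upper bounds need finite variance, $\epsilon>0$ and perturbed buffers. We do not know whether a random point with zero buffers suffices when the memory is very long. The lower bound concerns the averaged output $\bar x_\tau$, and it does not cover schedules of unbounded ratio, larger initial perturbations, or $1-\beta<C/T$.

\appendix

\section{Proofs of Theorems~\ref{thm:const} and~\ref{thm:ae} and Proposition~\ref{prop:gd}}\label{app:asym}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
By Proposition~\ref{prop:convert}, it suffices to show that $\E|\cE_T|\to0$. Almost surely,
\[
\cE_T=\gamma\sum_{t=0}^{T-1}\int_0^1\ip{\nabla F(x_t-\gamma u_t)-\nabla F(x_t-\theta\gamma u_t)}{u_t}\,d\theta .
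\]
All iterates lie in a cube that depends only on $K$, and all states have density at most $K^{8d/3}4^{2dK}$. Fix $V>0$. On the event $\{\|v_t\|_\infty\le V\}$, the pair $(x_t,u_t)$ has a density bounded independently of $t$ and $T$. Translation is continuous in $L^1_{\mathrm{loc}}$ and $\gamma\to0$. So the expected absolute value of the integrand on this event tends to zero, uniformly in $t$ and $\theta$.

The complementary event has probability at most $G^2/V$. Since $\gamma T=K^{4/3}$, we get $\limsup_T\E|\cE_T|\le CK^{4/3}/V$. Let $V\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
By Fubini's theorem, it suffices to treat $s_0$ uniform on $\cB_R$ for each $R\in\N$. Enlarge $G$ so that $G^2\ge dR^2$. An epoch multiplies the density bound by at most $16^d$ and moves each coordinate by at most $2$. Hence Proposition~\ref{prop:chain} applies to epoch $k$, with $q=k^2$, for all large $k$.

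Every epoch has $h=1$. Let $H^k$ be the energy at the start of epoch $k$, and let $[\cdot]_k$ denote the average over its steps. By \eqref{eq:energy},
\[
H^{k+1}-H^k+[\Psi_{t-1}]_k\le e_k,\qquad\text{where }\E|e_k|\le C\big(k^{-4}+n_k^{-1/2}\big).
\]
Thus $\sum_k|e_k|<\infty$ almost surely. Since $H^k\ge\inf F$, it follows that $H^k$ converges and $[\Psi_{t-1}]_k\to0$. The length of the path in epoch $k$ is at most $2[\|u_{t-1}\|]_k\le C[\Psi_{t-1}]_k^{1/2}$, so it tends to zero.

Chebyshev's inequality for martingales and the Borel--Cantelli lemma show that, almost surely, $[\xi_t]_k\to0$ and $[\|g_t\|^2]_k\le G^2+1$ for large $k$. The second statement uses the fourth moment. Each epoch discounts the old value of $v$ by a factor of at most $1/e$. So $(v_t)$ is bounded, and hence so is $(m_t)$.

It follows that $[\|m_{t-1}\|^2]_k\to0$. By Cauchy--Schwarz, we also have $\|m_t-m_{t'}\|\le C'\sqrt{|t-t'|/n_k}$ within epoch $k$, for an almost surely finite $C'$. These two facts force $m_t\to0$. Then $\Psi_t\to0$, so $F$ converges along the epoch boundaries. As the path lengths vanish, $F(x_t)$ converges.

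The change of $m$ over epoch $k$ equals $[g_t]_k-[m_{t-1}]_k$. Therefore $[\nabla F(x_t)]_k\to0$. For large $k$, this average belongs to $\partial_\delta F(x)$ for every iterate $x$ of the epoch, which proves the second claim. Finally, a cluster point $x_*$ satisfies $0\in\bigcap_{\delta>0}\partial_\delta F(x_*)=\partial F(x_*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
Let $z_t=-R-3-\sum_{j=2}^t\gamma_j$. Choose an open set $A\supseteq\{z_t:t\ge1\}$ with $|A|\le1$, and let $\psi(a)=|A\cap(-\infty,a]|$. On the ball $\|x\|\le R$, set $F(x)=\|x-(z_1,0)\|^2/(2\gamma_1)$. On the half-plane $x[1]\le-R-1$, set
\[
F(x)=y+\psi(x[1]-y),\qquad y=\clip_{[-1,1]}(x[2]).
\]
Extend $F$ to a bounded Lipschitz function on $\R^2$.

The first step sends the whole open ball to $(z_1,0)$. Since $\nabla F(z_t,0)=(1,0)$, we have $x_t=(z_t,0)$ for all $t\ge1$. At distance less than one from these points, the two coordinates of every gradient sum to one. This gives the claim.
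\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, constants depend only on $\Lambda$. We put $K=bT$ and $h=\gamma/b$. Two elementary facts are used repeatedly.

\begin{lem}\label{lem:nonstat}
Let $F:\R^2\to\R$ be $G'$-Lipschitz and let $\|e\|_\infty\le1$. If $\ip{\nabla F}e\ge a>0$ almost everywhere on the open ball of radius $\delta$ around $x$, then
$\|\nabla F(x)\|_1^{[1]}\ge\frac a2\wedge\frac{a\delta^2}{8G'}$.
\end{lem}
\begin{proof}
Integration along lines parallel to $e$ shows that the inequality holds at every differentiability point of the ball. Note that $a\le2G'$. If $y$ lies outside the ball with probability $p$, then $\|\E\nabla F(y)\|_1\ge a-4G'p$ and $\E\|y-x\|^2\ge p\delta^2$. Now distinguish whether $p\le a/(8G')$.
\end{proof}

\begin{lem}\label{lem:contract}
Let $y'=y-\alpha p$ and $p'=\beta p+b(y'-z)$, where $0\le\alpha\le b/8$. Then $V=2|y|+|p-y|$ satisfies $V'\le(1-\alpha/2)V+b|z|$.
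\end{lem}
\begin{proof}
With $e=p-y$, we have $y'=(1-\alpha)y-\alpha e$ and $e'=\beta(e+\alpha y+\alpha e)-bz$. Thus $V'\le(2-\alpha)|y|+(\beta+3\alpha)|e|+b|z|$, and $\beta+3\alpha\le1-5\alpha$.
\end{proof}

We give three constructions and combine them at the end.

\subsection{Small Total Learning Rate}\label{app:small}

Let $F(x)=r\max\{x[1],-2-\Lambda\gamma Tr\}$. Since $\gamma Tr^2\le1$, we may take $\Delta=2+\Lambda$. Along every run $|m_t[1]|\le r$, so $x_t[1]\ge-1-\Lambda\gamma Tr$. The same bound holds for $\bar x_t$. Lemma~\ref{lem:nonstat} with $a=G'=r$ and $\delta=1$ gives $\Err_T\ge r/8$.

\subsection{Short Memory}\label{app:short}

Assume that $K\wedge\gamma T\ge C_1\log T$ for a large constant $C_1$. We show that $\Err_T\ge c$. A quadratic well first erases the initial randomness. The run then stays close to one of $T$ known trajectories, along all of which we plant a misleading gradient.

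\paragraph{The objective.}
Let
\[
\mu=\frac1{8\Lambda(h\vee1)},\qquad X=8\Lambda\sqrt{h\vee1},\qquad \rho=T^{-C_0},
\]
where the large constant $C_0$ is chosen before $C_1$. Then $r\le\mu X\le1$, $X\le C\sqrt T$ and $\mu\gamma=(b\wedge\gamma)/(8\Lambda)$. Translate the nominal starting point to $(3X/2,3X/2)$, so that $x_0\in[X,2X]^2$.

For $1\le j\le T$, let $(z^j_t)_{j\le t\le T}$ be the one-dimensional run with $z^j_j=0$, zero buffers at time $j-1$, and gradient $1$ at all times $t\ge j$. Define
\begin{gather*}
A=(-\infty,\rho]\cap\bigcup_{j\le t\le T}(z^j_t-T^{-2},z^j_t+T^{-2}),\qquad \psi(a)=|A\cap(-\infty,a]|\le2,\\
f(a)=\tfrac\mu2\big(\clip_{[0,5X]}(a)\big)^2,\qquad y(x)=\clip_{[0,1]}(-x[1])\cdot\clip_{[-1,1]}(x[2]),\\
F(x)=f(x[1]\vee\rho)+f(x[2])+y(x)+\psi\big(x[1]-y(x)\big).
\end{gather*}
The function $F$ is bounded by $C$ and is $C$-Lipschitz. Where $x[1]>\rho$, it equals $f(x[1])+f(x[2])$ up to a constant. Where $x[1]<\rho$ and $x[1]-y(x)$ is interior to $A$, it locally equals $x[1]+f(x[2])$ up to a constant. On the line $x[1]=\rho$, the oracle returns the one-sided gradient $(1,f'(x[2]))$.

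\paragraph{The well.}
Consider one coordinate, for as long as its gradient is given by $f'$. We claim that
\begin{equation}\label{eq:well}
\sqrt{v_t}\le2\mu x_t,\qquad Xe^{-4\Lambda\mu\gamma t}\le x_t\le4Xe^{-\mu\gamma t/18}.
\end{equation}
Initially $\sqrt{v_0}\le\mu x_0$. Suppose that \eqref{eq:well} holds up to time $t-1$. Then $x_t\ge(1-2\Lambda\mu\gamma)x_{t-1}\ge(1-b/4)x_{t-1}$, which gives the lower bound on $x_t$.

For the upper bound, apply Lemma~\ref{lem:contract} with $p=m/\mu$, $z=0$ and $\alpha=\mu\gamma_t/(1+\sqrt{v_{t-1}})\in[\mu\gamma/9,b/8]$, starting from $V_0\le8X$. Finally, $4\beta\le(4-b)(1-b/4)^2$ gives
\[
v_t\le4\beta\mu^2x_{t-1}^2+b\mu^2x_t^2\le4\mu^2x_t^2 .
\]

Let $j$ be the first time at which $x_j[1]\le\rho$. The bounds on the position in \eqref{eq:well} still hold at time $j$, since $x_j$ depends only on earlier gradients. The lower bound gives $\mu\gamma j\ge C_0\log T/(4\Lambda)$. For large $C_0$, this implies $4Xe^{-\mu\gamma j/18}\le T^{-3}$. For large $C_1$, the upper bound gives $j\le T/4$. In the first coordinate we also have $|m_{j-1}|\le\sqrt{v_{j-1}}\le\frac83\mu\rho\le\rho$.

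\paragraph{After the well.}
We show by induction that $g_t=(1,f'(x_t[2]))$ for all $t\ge j$. This holds at time $j$. Suppose that it holds from time $j$ to time $t-1$. Then $0<x_t[2]\le T^{-3}$ by \eqref{eq:well}.

In the first coordinate, $m$ and $\sqrt v$ differ by at most $\rho$ from their values along $z^j$. The directions therefore differ by at most $2\rho$, and
\[
|x_t[1]-z^j_t|\le\rho+2\Lambda T\rho\le T^{-3}.
\]
Also $m[1]\ge b-\rho>0$ from time $j$ on, so $x_t[1]<\rho$. Since $0\le y(x_t)\le T^{-3}$, the number $x_t[1]-y(x_t)$ is interior to $A$. This closes the induction.

From time $j+1/b$ on, we have $u_t[1]\ge1/4$. Hence $x_t[1]\le-3$ for $t\ge3T/8$. For $t\ge T/2$, the iterates before time $3T/8$ have total weight at most $T^{-2}$ in $\bar x_t$, and their coordinates are at most $4X$. Thus $\bar x_t[1]\le-2$ and $0\le\bar x_t[2]\le1/2$.

Within distance $1/2$ of such a point, $\partial_1F+\partial_2F=1+f'(x[2])\ge1$ almost everywhere. Since $\Pr[\tau\ge T/2]\ge1/2$, Lemma~\ref{lem:nonstat} gives $\Err_T\ge c$.

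\paragraph{Bias correction.}
The argument used only $\|x_0\|_\infty\le1$ about the initial point. With zero initial buffers, the bias-corrected moments obey \eqref{eq:adam} with $b$ replaced at step $t$ by $b/(1-\beta^t)\in[b,1]$. All the estimates on the run remain valid with this replacement, made in the reference trajectories as well. This proves Remark~\ref{rem:bias}.

\subsection{Long Memory and Large Total Learning Rate}\label{app:long}

Assume that $C\le K\le C_1\log T$ and $\gamma T\ge C_2K^{4/3}$ for a large constant $C_2$. Then $h\ge1$, and $b$ is smaller than any fixed constant when $T$ is large. We show that $\Err_T\ge cK^{-2/3}$. The run follows a valley with regularly spaced bends. At each bend the average $\bar x_t$ cuts the corner and enters a region that no iterate visits, where we are free to add slope.

\paragraph{The valley.}
Let $P$ be a large constant. Let $\zeta$ be the $P$-periodic function equal to $\frac15\max\{0,1-|a-1|\}$ for $a\in[0,P]$. With $\mu=1/(8\Lambda)$ and $Y=hr$, define
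\[
f(a,y)=-(a\wedge4\Lambda K)+\tfrac\mu2\big((y-\zeta(a))^2\wedge(18\Lambda)^2\big),\qquad F_0(x)=rYf(x/Y).
\]
At the kinks of $\zeta$, the oracle uses a one-sided derivative. Since $rY=1/K$, we have $F_0(0)-\inf F_0\le C$. The function $F_0$ is $Cr$-Lipschitz, so $v_t\le1$ when $C_2$ is large.

Write $(a_t,y_t)=x_t/Y$, $p_t=m_t[2]/(\mu r)$ and $z_t=\zeta(a_t)$. Initially $|a_0|,|y_0|\le1$ and $|p_0|\le8\Lambda$. While the two caps in $f$ are inactive, $(y_t,p_t)$ follows the recursion of Lemma~\ref{lem:contract} with $\alpha\in[b/(16\Lambda),b/8]$. Hence
\begin{equation}\label{eq:iss}
V_t\le\big(1-b/(32\Lambda)\big)V_{t-1}+bz_t .
\end{equation}
By induction, $V_t\le32\Lambda$, $|y_t-z_t|\le17\Lambda$, $\partial_af(a_t,y_t)\in[-\frac32,-\frac12]$ and $|a_t-a_{t-1}|\le2\Lambda b$. In particular, the caps stay inactive up to time $T$. For $t\ge3/b$ we have $-m_t[1]/r\ge1/4$, and therefore
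\begin{equation}\label{eq:speed}
b/8\le a_{t+1}-a_t\le2\Lambda b .
\end{equation}

For $j\ge1$, let $t_j$ be the first time at which $a_t\ge jP$. For large $P$, the run crosses each interval $[jP-3P/4,jP]$ at most once, it does so after time $3/b$, and $\zeta$ vanishes there. By \eqref{eq:iss} and \eqref{eq:speed}, there is $\eta\le Ce^{-cP}$ such that
\begin{equation}\label{eq:flat}
V_t\le\eta\ \text{ whenever }a_t\in[jP-P/2,jP],\qquad |\bar y_{t_j-1}|\le\eta .
\end{equation}
The second bound holds because the iterates before this interval have total weight at most $Ce^{-cP}$ in the average.

For $t\ge t_1$, the average lags behind the iterate:
\begin{equation}\label{eq:lag}
1/32\le a_t-\bar a_t\le2\Lambda .
\end{equation}
Indeed, the mean age of the iterates in the average is at most $1/b$, which gives the upper bound. No earlier iterate is ahead of $a_t$. Those of age at least $1/b$ have total weight at least $1/4$ and are behind by at least $1/8$, which gives the lower bound.

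\paragraph{Cutting a corner.}
Let $\sigma\le1/(192\Lambda)$ be a small constant, and suppose that $\eta,b\le\sigma^5$. Consider the times $t=t_j+i$ with $0\le i\le\sigma/b$. By \eqref{eq:speed}, $bi/8\le a_t-jP\le3\Lambda\sigma$. Consequently $bi/40\le z_t\le\Lambda\sigma$, and $V_t\le C\sigma^2$ by \eqref{eq:iss} and \eqref{eq:flat}.

Now sum, in turn, the recursions for $p_t$, for $y_t$ and for $\bar y_t$. The last is $\bar y_t=(1-b_t)\bar y_{t-1}+b_ty_t$, where $b_t=b/(1-\beta^t)\in[b,2b]$. We obtain
\[
-p_t\ge c(bi)^2-C\sigma^3,\qquad y_t\ge c(bi)^3-C\sigma^4,\qquad \bar y_t\ge c(bi)^4-C\sigma^5,
\]
with constants independent of $\sigma$ and $P$.

Call $t$ \emph{good} if $\sigma/(2b)\le i\le\sigma/b$. Fix $\sigma$ so small that $\bar y_t\ge3\omega$ at good times, for a constant $\omega\in(0,1/128]$. Then fix $P$ so large that $\eta\le\sigma^5\wedge\omega$. By \eqref{eq:lag}, we have $\bar a_t\in[jP-2\Lambda,jP-1/64]$ at good times. Let
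\[
\Omega=Y\cdot\bigcup_{j\ge1}\big([jP-P/2,jP]\times[\omega,\infty)\big).
\]
By \eqref{eq:flat}, no run from $\cB_r$ enters this closed set. At every good time, however, $\dist(\bar x_t,\Omega^c)\ge2\omega Y$.

By \eqref{eq:speed}, $t_j\le9jP/b$. So for $K\ge20P$, every run passes at least $K/(20P)$ bends before time $T$. Each bend supplies at least $\sigma/(3b)$ good times, and $\tau$ takes each of these values with probability at least $1/(2T)$. Thus $\tau$ is good with probability at least $c$.

\paragraph{Adding slope.}
Let $\varepsilon=K^{-2/3}$. Then $r\le\varepsilon/\sqrt{C_2}$ and $Y\ge\sqrt{C_2\varepsilon}$. Choose $C_2$ so that $F_0$ is $(\varepsilon/4)$-Lipschitz and $\omega Y\ge\sqrt\varepsilon$. For $\varphi\in\{0,\pi/2\}$, put
\[
F^\varphi(x)=F_0(x)+\varepsilon^{3/2}\Big(1\wedge\frac{\dist(x,\Omega^c)}{\sqrt\varepsilon}\Big)\sin\Big(\frac{x[1]}{\sqrt\varepsilon}+\varphi\Big).
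\]
Both functions are $3\varepsilon$-Lipschitz and have $\Delta\le C$. They agree with $F_0$ outside $\Omega$, so they produce the same runs.

At a good time, one of the two phases satisfies $|\cos(\bar x_t[1]/\sqrt\varepsilon+\varphi)|\ge1/\sqrt2$. For that phase, $\partial_1F^\varphi$ has constant sign and magnitude at least $\varepsilon/4$ within distance $\sqrt\varepsilon/5$ of $\bar x_t$. Lemma~\ref{lem:nonstat} gives $\|\nabla F^\varphi(\bar x_t)\|_1^{[1]}\ge c\varepsilon$. Averaging over $s_0$ and $\tau$ shows that one of the two functions has $\Err_T\ge cK^{-2/3}$.

\subsection{Combining the Cases}

If $\gamma T\le C_2(C_1\log T)^{4/3}$, then Appendix~\ref{app:small} gives $\Err_T\ge c(\log T)^{-2/3}$. Otherwise $\gamma T\ge C_1\log T$. If also $K\ge C_1\log T$, then Appendix~\ref{app:short} gives $\Err_T\ge c$. In the remaining case $K\le C_1\log T$ and $\gamma T\ge C_2K^{4/3}$, so Appendix~\ref{app:long} gives $\Err_T\ge cK^{-2/3}\ge c(\log T)^{-2/3}$. The last assertion of the theorem was proved in Appendix~\ref{app:short}. \qed

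\end{document}
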